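# A Short Proof of Strong Convergence for the Hybrid Gradient-Projection Algorithm with Generalized Mixed Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Ceng and Wen concerns three problems on a bounded closed convex subset of a real Hilbert space: a smooth convex minimization problem, a generalized mixed equilibrium problem, and the fixed point problem of a strict pseudocontraction. If they have a common solution and the parameters satisfy certain control conditions, a hybrid gradient-projection algorithm converges strongly to such a solution. We give a short, self-contained proof of the full theorem from a single energy inequality. The proof does not need the original slow-variation conditions on the parameters or the restriction $\gamma_n<(1-2\rho)\delta_n$, and it allows every contraction constant $\rho<1$.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the metric projection onto it. A *$\rho$-contraction* is a mapping with Lipschitz constant $\rho\in[0,1)$. For $\alpha>0$, we call $F:C\to H$ *$\alpha$-inverse strongly monotone* when

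$$\langle Fx-Fy,x-y\rangle\ge\alpha\|Fx-Fy\|^2,\quad\forall x,y\in C. \tag{1.1}$$

For $k\in[0,1)$, we call $S:C\to C$ a *$k$-strict pseudocontraction* when

$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2,\quad\forall x,y\in C. \tag{1.2}$$

Its fixed points form the set $\operatorname{Fix}(S)$.

Let $f:C\to\mathbf R$ be convex and differentiable with $L$-Lipschitz gradient, $L>0$, and write $\Omega$ for the set of its minimizers over $C$. In infinite dimensions the gradient-projection iteration $x_{n+1}=P_C(x_n-\lambda_n\nabla f(x_n))$ may converge only weakly. Xu [1] obtained strong convergence by averaging each step with a contraction, as in Moudafi's viscosity method [2].

The generalized mixed equilibrium problem of Peng and Yao [3] asks for $u\in C$ with

$$\Theta(u,w)+\varphi(w)-\varphi(u)+\langle Fu,w-u\rangle\ge0,\quad\forall w\in C. \tag{1.3}$$

We write GMEP for its solution set. Here $\varphi:C\to\mathbf R$ is convex and lower semicontinuous, and $\Theta:C\times C\to\mathbf R$ satisfies, for all $x,y\in C$:

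- (H1) $\Theta(x,x)=0$;
- (H2) $\Theta(x,y)+\Theta(y,x)\le0$;
- (H3) $\Theta(\cdot,y)$ is weakly upper semicontinuous;
- (H4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

To approximate a point of $\Gamma:=\operatorname{Fix}(S)\cap\Omega\cap\mathrm{GMEP}$, Ceng and Wen [4] take a $\rho$-contraction $Q:C\to C$ and $x_0\in C$, and define $z_n,v_n,y_n,x_{n+1}\in C$ by

$$\begin{aligned}
&\Theta(z_n,w)+\varphi(w)-\varphi(z_n)+\langle Fx_n,w-z_n\rangle+\frac1{r_n}\langle w-z_n,z_n-x_n\rangle\ge0,\quad\forall w\in C,\\
&v_n=P_C(z_n-\lambda_n\nabla f(z_n)),\\
&y_n=\alpha_nQx_n+(1-\alpha_n)v_n,\\
&x_{n+1}=\beta_nx_n+\gamma_nv_n+\delta_nSy_n.
\end{aligned}\tag{1.4}$$

The parameters $r_n,\lambda_n>0$ and $\alpha_n,\beta_n,\gamma_n,\delta_n\in[0,1]$ are subject to the following conditions:

- (C1) $0<\liminf\lambda_n\le\limsup\lambda_n<2/L$ and $0<\liminf r_n\le\limsup r_n<2\alpha$;
- (C2) $\beta_n+\gamma_n+\delta_n=1$ and $(\gamma_n+\delta_n)k\le\gamma_n$ for all $n$;
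- (C3) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (C4) $\liminf\beta_n>0$ and $\liminf\delta_n>0$.

**Theorem 1.1** (see [4, Theorem 3.2]). *With the data above, let $C$ be bounded, let $\Gamma\neq\emptyset$, and assume (C1)–(C4). Assume in addition that*

- *(E1) $\rho<1/2$ and $\gamma_n<(1-2\rho)\delta_n$ for all $n$;*
- *(E2) the successive differences of $\{\lambda_n\}$, $\{r_n\}$ and $\{\gamma_n/(1-\beta_n)\}$ tend to $0$;*
- *(E3) $\lambda_n\le2/L$ and $r_n\le2\alpha$ for all $n$.*

*Then $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ converge in norm to the unique $x^*\in\Gamma$ satisfying*

$$\langle Qx^*-x^*,u-x^*\rangle\le0,\quad\forall u\in\Gamma. \tag{1.5}$$

Two further hypotheses listed in [4] hold automatically. The condition $\limsup\beta_n<1$ follows from (C2) and (C4), and in the alternative "(A1) or (A2)" imposed there, (A2) is the boundedness of $C$.

The proof in [4], the only one we know, first compares consecutive iterations and applies Suzuki's lemma [5] to get $x_{n+1}-x_n\to0$. It then shows that several other residuals vanish, one after another. Weak cluster points are identified by three different arguments, and a lemma on real sequences finishes the proof.

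For related algorithms there is a shorter route, due to Maingé [6], in which residuals need to vanish only along selected indices. It underlies the sequence lemmas of Saejung and Yotkaew [7] and He and Yang [8]; see Barros et al. [9, Lemma 3.1] for a recent relative. General theorems on Halpern and viscosity iterations for quasinonexpansive mappings also yield short proofs; see Aoyama and Kohsaka [10] and Aoyama [11]. The scheme (1.4) is not in their form, because the contraction acts inside $S$, which need not be quasinonexpansive. Moving it outside creates an error of order $\alpha_n$, the same order as the term that selects the limit.

In this paper we prove Theorem 1.1 without (E1)–(E3). We keep Maingé's idea of selecting indices, but invoke none of the results just mentioned. The simplifications are as follows.

- (i) One energy inequality, (3.4), controls all residuals and the viscosity term together. Steps with different parameters are never compared.
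- (ii) One estimate, Lemma 3.1, covers both the equilibrium step and the gradient step. Tested at a solution it gives descent, and tested at an arbitrary point it identifies weak limits.
- (iii) All three problems are treated by the same Minty argument. Firm nonexpansiveness of resolvents, maximal monotone operators and the demiclosedness principle are not needed.
- (iv) One short contradiction gives convergence, with no lemma on real sequences and no division into monotone and nonmonotone cases.

## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ stand for norm and weak convergence. Bounded sequences in $H$ have weakly convergent subsequences, and a convex lower semicontinuous function on $C$ is weakly lower semicontinuous. If $K$ is nonempty, closed and convex and $p\in K$, then

$$p=P_Kx\iff\langle x-p,w-p\rangle\le0,\quad\forall w\in K. \tag{2.1}$$

Expanding squares gives, for $x,y,v,q\in H$ and $t\in[0,1]$,

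$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2, \tag{2.2}$$

$$\|y-q\|^2\le\|v-q\|^2+2\langle y-v,y-q\rangle. \tag{2.3}$$

Convexity of $f$ and integration of $\nabla f$ along a segment give

$$0\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac L2\|y-x\|^2,\quad\forall x,y\in C. \tag{2.4}$$

To put the three problems in one form, set

$$G_1(x,y)=\Theta(x,y)+\varphi(y)-\varphi(x),\qquad G_2=G_3=0,$$

$$A_1=F,\qquad A_2=\nabla f,\qquad A_3=I-S,\qquad B_i(x,y)=G_i(x,y)+\langle A_ix,y-x\rangle.$$

Expanding (1.2) shows that $I-S$ is $\frac{1-k}2$-inverse strongly monotone. Hence all three $A_i$ are monotone and Lipschitz. Each $B_i$ therefore satisfies (H1), (H2) and (H4), and is norm upper semicontinuous in its first variable.

For $u\in C$, consider the condition that $B_i(u,w)\ge0$ for all $w\in C$. For $i=1$ it is (1.3). For $i=2$ it is the first-order characterization of $\Omega$. For $i=3$ it is equivalent to $Su=u$, as the choice $w=Su$ shows. Thus

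$$\Gamma=\{u\in C: B_i(u,w)\ge0\ \text{ for all } w\in C,\ i=1,2,3\}. \tag{2.5}$$

The first lemma is Minty's classical argument [12], in the bifunction form of Blum and Oettli [13].

**Lemma 2.1.** *A point $u\in C$ lies in $\Gamma$ if and only if $B_i(w,u)\le0$ for all $w\in C$ and $i=1,2,3$. In particular, $\Gamma$ is closed and convex.*

*Proof.* Necessity follows from (2.5) and (H2). Conversely, let $w\in C$ and $w_t=tw+(1-t)u$ with $0<t\le1$. Then

$$0=B_i(w_t,w_t)\le tB_i(w_t,w)+(1-t)B_i(w_t,u)\le tB_i(w_t,w).$$

Dividing by $t$ and letting $t\to0$ gives $B_i(u,w)\ge0$. The last assertion follows from (H4). $\square$

The second lemma is the familiar three-point inequality; see, for example, Valkonen [14, Lemma B.1]. Put $\mu_1=\alpha$ and $\mu_2=1/L$.

**Lemma 2.2.** *For $i=1,2$ and all $x,z,w\in C$,*

$$\langle A_ix-A_iw,w-z\rangle\le\frac1{4\mu_i}\|x-z\|^2. \tag{2.6}$$

*Proof.* Let $i=1$ and $s=\|Fx-Fw\|$. By (1.1), the left side is at most $s\|x-z\|-\alpha s^2\le\|x-z\|^2/(4\alpha)$.

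Let $i=2$. If two pairs $p,p'$ and $q,q'$ in $C$ have the same midpoint $m$, then (2.4) at $m$ gives

$$f(q)+f(q')-\frac L4\|q-q'\|^2\le2f(m)\le f(p)+f(p'). \tag{2.7}$$

For $N\ge2$ and $0\le j<N$, put $p_j=w+\frac jN(x-w)$ and $h=\frac1N(z-w)$. Both $p_j$ and $p_j+h$ are convex combinations of $x,z,w$, so $D_j=f(p_j+h)-f(p_j)$ is defined. Applying (2.7) with $(p,p')=(p_j,p_{j+1}+h)$ and $(q,q')=(p_j+h,p_{j+1})$ gives

$$D_j-D_{j+1}\le\frac L{4N^2}\|x-z\|^2,\quad 0\le j\le N-2.$$

Summing, we get $ND_0-ND_{N-1}\le\frac L4\|x-z\|^2$. By (2.4) and $p_{N-1}\to x$, the left side tends to $\langle\nabla f(w)-\nabla f(x),z-w\rangle$ as $N\to\infty$. $\square$

**Remark 2.3.** If one grants, as in [4], that $\nabla f$ is $(1/L)$-inverse strongly monotone, the first paragraph of this proof covers both cases. That property is the Baillon–Haddad theorem [15], which holds on open convex sets [16, 17]. It can fail when convexity is assumed only on $C$, as for $f(s,t)=st$ and $C=[0,1]\times\{0\}$. We therefore gave a direct argument. Subdivision of segments is used for a similar purpose in [17].

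**Remark 2.4.** For bounded $C$, the scheme (1.4) is well defined by Fan's inequality [18]. This states that if $K$ is a nonempty compact convex subset of a Hausdorff topological vector space, and $g:K\times K\to\mathbf R$ vanishes on the diagonal, is upper semicontinuous in its first variable and is convex in its second, then $g(z,\cdot)\ge0$ for some $z\in K$. Take $K=C$ with the weak topology, and let $g(z_n,w)$ be the left side of the first line of (1.4). This yields $z_n$. If $z,z'$ are two solutions, then $0\le g(z,z')+g(z',z)\le-\|z-z'\|^2/r_n$, so $z=z'$.

## 3. Strong Convergence Theorem

The following estimate is all that we need about the first two lines of (1.4).

**Lemma 3.1.** *Let $i\in\{1,2\}$, $r>0$ and $x,z\in C$, and suppose that*

$$G_i(z,w)+\langle A_ix,w-z\rangle+\frac1r\langle w-z,z-x\rangle\ge0,\quad\forall w\in C. \tag{3.1}$$

*Then*

$$2rB_i(w,z)+\Big(1-\frac r{2\mu_i}\Big)\|x-z\|^2\le\|x-w\|^2-\|z-w\|^2,\quad\forall w\in C. \tag{3.2}$$

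*Proof.* Using $G_i(w,z)\le-G_i(z,w)$ and (3.1), and then Lemma 2.2, we obtain

$$\begin{aligned}
B_i(w,z)&\le\langle A_ix-A_iw,w-z\rangle+\frac1r\langle w-z,z-x\rangle\\
&\le\frac{\|x-z\|^2}{4\mu_i}+\frac{\|x-w\|^2-\|z-w\|^2-\|x-z\|^2}{2r}.\qquad\square
\end{aligned}$$

Hypothesis (3.1) holds for

$$(i,r,x,z)=(1,r_n,x_n,z_n)\quad\text{and}\quad(i,r,x,z)=(2,\lambda_n,z_n,v_n), \tag{3.3}$$

by (1.4) and (2.1), respectively. We can now prove the main result, which contains Theorem 1.1.

**Theorem 3.2.** *Suppose that $C\subset H$ is nonempty, bounded, closed and convex, that $\Theta$ satisfies (H1)–(H4), and that $\varphi:C\to\mathbf R$ is convex and lower semicontinuous. Let $f:C\to\mathbf R$ be convex with $L$-Lipschitz gradient, $F:C\to H$ be $\alpha$-inverse strongly monotone, $S:C\to C$ be a $k$-strict pseudocontraction, and $Q:C\to C$ be a $\rho$-contraction, where $k,\rho\in[0,1)$. If $\Gamma\ne\emptyset$ and (C1)–(C4) hold, then for every $x_0\in C$ the sequences $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ of (1.4) converge in norm to the unique solution $x^*\in\Gamma$ of (1.5), that is, to the unique fixed point of $P_\Gamma Q$.*

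*Proof.* By Lemma 2.1, $P_\Gamma$ is defined. The contraction $P_\Gamma Q$ has exactly one fixed point $x^*$, and by (2.1) its fixed points are exactly the solutions of (1.5).

By (C1) and (C4), after discarding finitely many indices we may fix $c\in(0,1)$ such that

$$\beta_n,\quad\delta_n,\quad r_n,\quad\lambda_n,\quad1-\frac{r_n}{2\alpha},\quad1-\frac{\lambda_nL}2$$

are all at least $c$. Put

$$\begin{aligned}
a_n&=\|x_n-x^*\|^2,\\
b_n&=\langle Qx_n-v_n,\ y_n-x^*+k(y_n-Sy_n)\rangle,\\
R_n&=\|x_n-z_n\|^2+\|z_n-v_n\|^2+\|x_{n+1}-x_n\|^2.
\end{aligned}$$

All the points involved lie in $C$, so these sequences are bounded. The argument has three steps.

*Step 1.* We show that

$$a_{n+1}+c^2R_n\le a_n+2\alpha_n\delta_nb_n. \tag{3.4}$$

Take $w=x^*$ in (3.2) for both choices (3.3), and add. Since $B_i(x^*,\cdot)\ge0$, we get

$$\|v_n-x^*\|^2\le a_n-c\big(\|x_n-z_n\|^2+\|z_n-v_n\|^2\big). \tag{3.5}$$

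Next use (1.2), and then (2.3) with $q=x^*$ and with $q=Sy_n$. As $y_n-v_n=\alpha_n(Qx_n-v_n)$, this gives

$$\begin{aligned}
\|Sy_n-x^*\|^2&\le\|y_n-x^*\|^2+k\|y_n-Sy_n\|^2\\
&\le\|v_n-x^*\|^2+k\|v_n-Sy_n\|^2+2\alpha_nb_n.
\end{aligned}\tag{3.6}$$

Finally, write $x_{n+1}=\beta_nx_n+(1-\beta_n)u_n$ with $u_n=(\gamma_nv_n+\delta_nSy_n)/(1-\beta_n)$. Two applications of (2.2) yield

$$\begin{aligned}
a_{n+1}={}&\beta_na_n+\gamma_n\|v_n-x^*\|^2+\delta_n\|Sy_n-x^*\|^2\\
&-\frac{\gamma_n\delta_n}{1-\beta_n}\|v_n-Sy_n\|^2-\frac{\beta_n}{1-\beta_n}\|x_{n+1}-x_n\|^2.
\end{aligned}$$

Insert (3.6). The coefficient of $\|v_n-Sy_n\|^2$ becomes $\delta_n\big(k-\gamma_n/(1-\beta_n)\big)$, which is nonpositive by (C2). (This is the usual cancellation for averaged strict pseudocontractions; compare [19, 20].) Hence

$$a_{n+1}\le\beta_na_n+(1-\beta_n)\|v_n-x^*\|^2-c\|x_{n+1}-x_n\|^2+2\alpha_n\delta_nb_n.$$

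Now (3.5) and $1-\beta_n\ge\delta_n\ge c$ give (3.4).

*Step 2.* We show that if $R_n\to0$ along an infinite set $J$ of indices, then

$$\limsup_{n\in J}\big(b_n+(1-\rho)a_n\big)\le0. \tag{3.7}$$

All limits in this step are taken along $J$. From $R_n\to0$, $\alpha_n\to0$, $\delta_n\ge c$ and the identities

$$y_n-v_n=\alpha_n(Qx_n-v_n),\qquad\delta_n(Sy_n-x_n)=x_{n+1}-x_n-\gamma_n(v_n-x_n), \tag{3.8}$$

we see that each of $z_n,v_n,y_n,Sy_n$ differs from $x_n$ by $o(1)$ in norm. Therefore $b_n=\langle Qx_n-x_n,x_n-x^*\rangle+o(1)$. Since $Q$ is a $\rho$-contraction,

$$\langle Qx_n-x_n,x_n-x^*\rangle\le-(1-\rho)a_n+\langle Qx^*-x^*,x_n-x^*\rangle. \tag{3.9}$$

Pass to a subsequence along which the last inner product tends to its upper limit and $x_n\rightharpoonup u\in C$. By (1.5), it suffices to prove that $u\in\Gamma$.

Fix $w\in C$. Lemma 3.1 and the monotonicity of $I-S$ give

$$\begin{aligned}
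B_1(w,z_n)&\le\frac{\|x_n-w\|^2-\|z_n-w\|^2}{2r_n}\to0,\\
B_2(w,v_n)&\le\frac{\|z_n-w\|^2-\|v_n-w\|^2}{2\lambda_n}\to0,\\
B_3(w,y_n)&\le\langle y_n-Sy_n,y_n-w\rangle\to0.
\end{aligned}$$

We have $z_n,v_n,y_n\rightharpoonup u$, and each $B_i(w,\cdot)$ is weakly lower semicontinuous. So $B_i(w,u)\le0$ for $i=1,2,3$, and $u\in\Gamma$ by Lemma 2.1.

*Step 3.* We show that the three sequences converge to $x^*$.

Fix $\varepsilon>0$ and put $\tau_n=(1-\rho)\varepsilon\alpha_n\delta_n$, so that $\sum\tau_n=\infty$. Let

$$J=\big\{n: a_{n+1}>\max\{\varepsilon,\ a_n-\tau_n\}\big\}.$$

For $n\in J$, inequality (3.4) gives

$$0\le c^2R_n<\alpha_n\delta_n\big(2b_n+(1-\rho)\varepsilon\big), \tag{3.10}$$

and in particular $b_n>-(1-\rho)\varepsilon/2$.

Suppose that $J$ is infinite. By (3.10), $R_n\to0$ along $J$. Then $x_{n+1}-x_n\to0$ along $J$, and $a_{n+1}>\varepsilon$ yields $\liminf_{n\in J}a_n\ge\varepsilon$. Thus

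$$\liminf_{n\in J}\big(b_n+(1-\rho)a_n\big)\ge\frac{(1-\rho)\varepsilon}2>0,$$

contrary to Step 2.

So $J$ is finite, and $a_{n+1}\le\max\{\varepsilon,a_n-\tau_n\}$ from some index $N$ on. By induction,

$$a_n\le\max\Big\{\varepsilon,\ a_N-\sum_{j=N}^{n-1}\tau_j\Big\},\quad\forall n>N.$$

The right side equals $\varepsilon$ for large $n$. As $\varepsilon$ was arbitrary, $x_n\to x^*$. Now (3.4) gives $R_n\to0$, so $z_n\to x^*$ and $v_n\to x^*$, and then $y_n\to x^*$ by (3.8). $\square$

**Remark 3.3.** After its formula (3.55), the proof in [4] uses $\liminf\big((1-2\rho)\delta_n-\gamma_n\big)>0$. This does not follow from the hypotheses of Theorem 1.1: take $\rho=k=0$, $\beta_n=\frac12$, $\gamma_n=\frac14-2^{-n-3}$ and $\delta_n=\frac14+2^{-n-3}$. The proof above covers such parameters as well.

The introduction of [4] describes the result without assuming that $C$ is bounded. That version also follows from (3.4).

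**Corollary 3.4.** *Assume all hypotheses of Theorem 3.2 except the boundedness of $C$. Then its conclusion holds for any sequences in $C$ that satisfy (1.4).*

*Proof.* The three lemmas, Step 1, (3.8) and (3.9) do not use boundedness. Steps 2 and 3 need only that $x_n,z_n,v_n,y_n,Qx_n,Sy_n$ stay bounded. By (3.8), it suffices to bound $a_n$ and $R_n$.

Put $d_n=1+\sqrt{a_n}$ and $e_n=\sqrt{R_n}$. With implied constants independent of $n$, we have $\|Qx_n-x_n\|=O(d_n)$ and, by (3.8),

$$\|v_n-x_n\|+\|Sy_n-x_n\|=O(e_n),\qquad\|y_n-x_n\|=O(\alpha_nd_n+e_n).$$

Substituting in the definition of $b_n$ and using (3.9), we find

$$b_n\le-(1-\rho)a_n+O\big(d_n+\alpha_nd_n^2+d_ne_n+e_n^2\big).$$

Since $d_n^2\le2+2a_n$ and $\alpha_n\to0$, Young's inequality provides $M>0$ such that $2b_n\le-(1-\rho)a_n+M(1+R_n)$ for large $n$. Once also $M\alpha_n\le c^2/2$, inequality (3.4) gives

$$a_{n+1}+\frac{c^2}2R_n\le a_n+\alpha_n\delta_n\big(M-(1-\rho)a_n\big)\le\max\Big\{a_n,\frac M{1-\rho}\Big\}.$$

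Hence $\{a_n\}$ and $\{R_n\}$ are bounded. $\square$
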